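# The Sample Complexity of Scale Recovery in Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Correct answers to distance comparisons say nothing about the size of a configuration. Jain, Jamieson and Nowak showed that noisy answers with a known link function determine the distances themselves, and that on the order of $dn\log n$ random triplets suffice for $n$ points in $\mathbb R^d$. Their constant is exponential in the squared radius $\gamma$ of the configuration. We determine how far this dependence can be improved for the logistic link and random points on a sphere. First, for every fixed $d\ge4$ and $\gamma=n^b$ with $0<b<3$, the number of triplets necessary and sufficient for small relative error is, up to a factor $n^{o(1)}$,
$$\max\Big\{n,\ \min\big\{\gamma n^{3/4},\ \sqrt{\gamma n^3}\big\}\Big\}.$$
Second, two-dimensional configurations are polynomially easier. On the sphere in $\mathbb R^3$ with $b\ge2/3$, the term $\gamma n^{3/4}$ becomes $\gamma n^{2/3}$. Third, there is a polynomial range of sample sizes in which the distances can be recovered although some embedding satisfies every answer, so that the maximum likelihood estimator does not exist.

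## 1 Ordinal Embedding at Low Noise

In ordinal embedding we are told, for some triplets $(i,j,k)$, which of the items $j$ and $k$ is nearer to $i$. Without noise, such data can determine a configuration at best up to similarity. Uniqueness and rates in that setting are studied in [3–6], and prediction in [7]. Jain, Jamieson and Nowak [1] showed that a known noise model also fixes the scale. They bound the error in the centered distance matrix and conjecture that their sample size $dn\log n$ is tight. A rate for the Gram matrix followed in [2], together with minimax lower bounds for metric learning. Both papers treat the smallest slope of the link as a constant. For the logistic link this slope is $e^{-\Theta(\gamma)}$, so the recovery guarantees deteriorate as the answers become more reliable.

The closest work on low noise concerns logistic regression with Gaussian covariates. It covers existence of the maximum likelihood estimator [8] and estimation of the direction and norm of the parameter [9–11]. The norm lower bound of Chen and Mazumdar [11] reveals the direction to the estimator. Revealing the shape of an embedding in the same way gives a lower bound of only about $\gamma$ triplets. We show that not knowing the shape costs a power of $n$, and that this power depends on the dimension of the configuration.

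### 1.1 Scale Recovery from Noisy Data

Some assumption on the spread of the points is needed, since two far-apart clusters produce exponentially few informative errors. We study the following instance of the model of [1].

> **Scale Recovery from Noisy Data.** Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere in $\mathbb R^d$, and let $D^\star_{ij}=\gamma|x_i-x_j|^2$ with $\gamma\in[n^b,2n^b]$ unknown. Query $m$ independent uniform triplets. Independently for each query $(i,j,k)$, the answer is "$j$ is nearer" with probability $1/(1+\exp(D^\star_{ij}-D^\star_{ik}))$. Estimate $\mathbf D^\star$ with vanishing relative error.

Define $m_*$ by the following table.

| $m_*$ | $d\ge4$ | $d=3$ |
|---|---|---|
| $n$ | $0<b\le 1/4$ | $0<b\le1/4$ |
| $\gamma n^{3/4}$ | $1/4<b<3/2$ | |
| $(\gamma n)^{4/5}$ | | $1/4<b<2/3$ |
| $\gamma n^{2/3}$ | | $2/3\le b<5/3$ |
| $\sqrt{\gamma n^3}$ | $3/2\le b<3$ | $5/3\le b<3$ |

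Up to factors $n^{o(1)}$, we prove that $m_*$ queries are necessary in every row and sufficient in every row but the third. In that row our bounds differ by at most $n^{1/20}$. In particular, the nearly linear sample size of [1] extends to $\gamma=n^{1/4}$, and no estimator extends it further.

Here is the intuition. The data locate each $x_i$ to within about $\delta=n/m$, and about $n$ queries are too near a tie to be decided at this accuracy. The noise has width $\sigma\asymp1/\gamma$ and is symmetric, so it changes the answer probability of each such query by only $(\sigma/\delta)^2$. This is visible when $n(\sigma/\delta)^4\gg1$, that is, when $m\gg\gamma n^{3/4}$. Small triangles are rarer but more sensitive, and they dominate when $d=3$. For very large $\gamma$, it is cheapest to wait until some triplet receives two different answers.

### 1.2 Organization of Paper

Section 2 proves the lower bounds and the non-existence of the maximum likelihood estimator. Section 3 constructs estimators, and Section 4 lists open questions. The longer lemmas are proved in the supplementary materials.

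### 1.3 Notation and Assumptions

**Assumption 1.** The dimension $d\ge3$ and the exponent $0<b<3$ are fixed, and $n\to\infty$.

Positive constants $c,C$ depend only on fixed parameters, and $L$ denotes a factor $\log^Cn$. All three may change from line to line. A probability is *negligible* if it is $O(n^{-A})$ for every $A$, and its complement is then *overwhelming*. As in [1], $\mathbf C^\star$ is the component of $\mathbf D^\star$ orthogonal to $\mathbf 1\mathbf 1^T-\mathbf I$, and there are $N=n\binom{n-1}2$ triplets. For $t=(i,j,k)$, the answer can be written
$$y_t=\operatorname{sign}(u_t+\sigma\xi_t),\qquad u_t=x_i\cdot(x_j-x_k),\qquad\sigma=1/(2\gamma),$$
where $\xi_t$ is standard logistic. It is *wrong* if $y_t\neq\operatorname{sign}u_t$, which has probability at most $e^{-|u_t|/\sigma}$.

**Assumption 2.** Each triplet is queried an independent Poisson$(p)$ number of times.

This loses nothing. For lower bounds take $pN=2m$, and for upper bounds take $pN\le m/2$ and discard surplus queries. Let $\mathcal S$ be the collection of queries, and put
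$$\delta=\frac1{pn^2},\qquad w=\frac{\delta}{\log n},\qquad\delta_0=\frac\delta{\log^5n},\qquad r=\frac\sigma{\delta_0}.$$

We use polar coordinates $x_j=x_i\cos\alpha+\zeta\sin\alpha$ and $x_k=x_i\cos\alpha'+\zeta'\sin\alpha'$, with unit vectors $\zeta,\zeta'\perp x_i$. Exchanging $\alpha$ and $\alpha'$ preserves the uniform measure and negates $u_t$. Let $h=|\alpha-\alpha'|$, $\bar\alpha=(\alpha+\alpha')/2$ and $\ell=\sin\bar\alpha$. Then
$$|u_t|=2\ell\sin(h/2)\ge\ell h/2,\qquad \sin\alpha\sin\alpha'=\ell^2-\sin^2(h/2).\tag1$$
Hence $h\le\pi\ell$, and the density $c(\sin\alpha\sin\alpha')^{d-2}$ of $(\alpha,\alpha')$ is at most $C\ell^{2d-4}$.

An inner product $x_i\cdot x_j$ has the bounded density $\rho(s)\propto(1-s^2)^{(d-3)/2}$. Let $R_{ll'}=(n^{-10}+|x_l-x_{l'}|)^{-1}$. For two items $l,l'$ of $t$ and $\tau\ge n^{-10}$, integrating out the third item gives the first of the bounds
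$$\mathbb E[e^{-|u_t|/\tau}\mid x_l,x_{l'}]\le C\tau R_{ll'},\qquad \mathbb E[R_{ll'}\mid x_l]\le C,\qquad\mathbb E[R_{ll'}^2\mid x_l]\le C\log n.\tag2$$
The other two hold because the sphere has dimension at least two.

## 2 Sample Complexity Lower Bounds

**Theorem 1.** *If $m\le m_*/\log^Cn$, then for every estimator $\widehat{\mathbf C}$ there is a $\gamma\in\{n^b,2n^b\}$ for which*
$$\mathbb P\big(\|\widehat{\mathbf C}-\mathbf C^\star\|_F\ge c\|\mathbf C^\star\|_F\big)\ge\tfrac12-o(1).$$
*The same holds for $\mathbf D^\star$. If also $m>n/6$, the data are within $o(1)$ in total variation of data with no wrong answers.*

We will reveal a blurred copy of the configuration, after which the undecided queries split into small independent clusters. This is in the spirit of information percolation [12].

Call a query *close* if $|u_t|\le2w$. View the close queries, together with one extra copy of a given triplet $t$, as the edges of a hypergraph. A *tree* is a hypergraph built from one edge by repeatedly adding an edge with exactly two new vertices. It is *small* if it has at most $\log n$ edges. Call $t$ *good* if its component is a small tree, and *bad* otherwise.

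**Lemma 1.** *If $n^{-3}\le\delta\le C$ and $\tau\ge n^{-10}$, then $\mathbb E[e^{-|u_t|/\tau}\mathbf 1\{t\text{ bad}\}]\le L\tau(p+1/n)$.*

The proof is in the supplementary materials. By the Mecke formula, the queries other than a given one again form a Poisson sample. So the expected number of bad queries with wrong answers is at most
$$L\,pN\sigma(p+1/n).\tag3$$

Given $x_l$, independently draw $z_l$ on the sphere with density proportional to
$$\varphi(x_l,z_l)=\exp\Big(-\sqrt{1+|x_l-z_l|^2\delta^{-2}\log^6n}\Big).$$
Given $z$, the $x_l$ are independent with densities proportional to $\varphi(\cdot,z_l)$. With overwhelming probability all $|x_l-z_l|\le w/8$, and then all $|u_t(z)-u_t(x)|\le w/2$.

Let $U$ consist of the queries with $|u_t(z)|\le w$. Define the *simplified answers* by replacing each answer outside $U$ with $\operatorname{sign}u_t(z)$. If $r\le n^{-c}$, then with overwhelming probability this changes nothing. Let $\mathcal F_t$ be the event that the component of an extra edge $t$ in $U\cup\{t\}$ is a small tree. This event is determined by $(z,\mathcal S)$. Outside a negligible event, it holds whenever $t$ is good.

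**Lemma 2.** *Condition on $z$, $\mathcal S$ and the simplified answers, where each query may have its own noise level, possibly zero. On $\mathcal F_t$, the density of $(x_i,x_j,x_k)$ relative to the uniform law is a product $\mu=\mu_i\mu_j\mu_k$. Along any unit-speed great circle, each factor satisfies $|\mu_l'|\le\mu_l/\delta_0$ and $|\mu_l''|\le\mu_l/\delta_0^2$.*

*Proof.* Deleting $t$ leaves $i,j,k$ in different components, which gives the product form. Let $J$ be the vertex set of the component of $j$. The likelihood $\mathcal L(x_J)$ of its answers is invariant under a common rotation of the points of $J$. If $O_\vartheta$ is the rotation by $\vartheta$ in a fixed plane, then
$$\mu_j(O_\vartheta x_j)\propto\int\mathcal L(x_J)\prod_{l\in J}\varphi(O_\vartheta x_l,z_l)\,dx_{J\setminus j}.$$
The first two $\vartheta$-derivatives of each $\log\varphi$ are bounded by $\log^3n/\delta$ and $2\log^6n/\delta^2$. Now use $|J|\le3\log n$ and differentiate under the integral. The same argument applies to $i$ and $k$. ∎

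The next lemma is the source of the exponents. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 3.** *There is a function $\Gamma(\alpha,\alpha')\ge0$ such that, under every $\mu$ as in Lemma 2, the laws of $\operatorname{sign}u_t$ and $y_t$ satisfy $H^2\le\mathbb E_\mu\Gamma$. Under the uniform law,*
$$\mathbb E\Gamma\le C\delta_0r^4\quad(d\ge4),\qquad\qquad\mathbb E\Gamma\le \frac{C\delta_0r^4}{\max\{r,\delta_0\}}\quad(d=3).$$

*Proof.* Partition $[0,\pi]$ into equal intervals of length comparable to $\delta_0$. Reveal $x_i,\zeta,\zeta'$ and whether $h>\delta_0$. If $h\le\delta_0$, also reveal the interval containing $\bar\alpha$. Revealing information can only increase $H^2$. On $\{h>\delta_0\}$, bound $H^2$ by twice the probability of a wrong answer, and set $\Gamma=2e^{-\ell h/2\sigma}$.

Consider any other cell, and let $\ell_*\ge c\delta_0$ be the largest value of $\ell$ on it. By (1), its uniform probability is comparable to $\delta_0^2\ell_*^{2d-4}$. The cell is invariant under $\alpha\leftrightarrow\alpha'$, and $\mu$ varies on it by a bounded factor. Each sign of $u_t$ therefore has conditional probability at least $c$.

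Adding noise changes the probability of $+1$ by the conditional mean of an odd function of $u_t$ bounded by $e^{-|u_t|/\sigma}$. The exchange multiplies $\mu$ by $1+O(h/\delta_0)$. Pairing each point with its image bounds the change by
$$\frac C{\delta_0^2\ell_*^{2d-4}}\iint\frac h{\delta_0}e^{-\ell h/2\sigma}\ell^{2d-4}\,dh\,d\bar\alpha\le C(r/\ell_*)^2 .$$
Since both signs have probability at least $c$, $H^2$ is at most a constant times the square of the change. So set $\Gamma=C\min\{1,r/\ell_*\}^4$ on the cell. Summing over cells, and integrating over $\delta_0<h\le\pi\ell$, gives
$$\mathbb E\Gamma\le C\delta_0\int_{c\delta_0}^1\ell^{2d-4}\min\{r/\ell,(r/\ell)^4\}\,d\ell ,$$
which implies both bounds. ∎

*Proof of Theorem 1.* In probability, $\|\mathbf C^\star\|_F\sim2\gamma n/\sqrt d$ and $\|\mathbf D^\star\|_F\asymp\gamma n$. An estimate of $\mathbf D^\star$ projects to one of $\mathbf C^\star$, so it suffices to treat $\mathbf C^\star$.

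If $m\le n/6$, at least half the items occur in no query. Resampling them preserves the joint law of the configuration and the data. It also moves $\mathbf C^\star$ by at least $c\gamma n$ with probability $1-o(1)$, which proves the claim.

Otherwise $b>1/4$ and $r\le n^{-1/4}$. Reveal $z$, simplify the answers, and remove the noise from components of $U$ that are not small trees. By (3), this changes the data with probability at most $o(1)+L(m^2\sigma/n^3+m\sigma/n)=o(1)$.

Given $(z,\mathcal S)$, the components are independent, and $H^2$ is subadditive over them. Inside a small tree, remove the noise one query at a time. By Lemmas 2 and 3, the step for query $t$ has $H^2\le\mathbb E[\Gamma_t\mid z,\mathcal S]$. Combining the steps by the triangle inequality and Cauchy–Schwarz costs a factor $\log n$. The squared Hellinger distance to noiseless data is therefore at most $2m\log n\cdot\mathbb E\Gamma$, which is bounded by
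$$\frac{Lm^4}{\gamma^4n^3}\quad(d\ge4),\qquad\qquad L\min\Big\{\frac{m^3}{\gamma^3n^2},\frac{m^5}{\gamma^4n^4}\Big\}\quad(d=3).$$
This is $o(1)$ under the hypothesis. So the data for $\gamma=n^b$ and $\gamma=2n^b$ are within $o(1)$ in total variation. An estimate with relative error below $1/4$ would distinguish them by its norm. ∎

The same trees show that the answers stay consistent well past the threshold.

**Theorem 2.** *Let $d\ge4$ and $n\le m\le\min\{\gamma n^{4/5},\sqrt{\gamma n^3}\}/\log^Cn$. With probability $1-o(1)$, some configuration on the sphere satisfies every answer.*

*Proof.* By (1), the expected number of wrong answers with $h>\delta_0$ is at most
$$Cm\sigma\int_0^1\ell^3e^{-\ell/2r}d\ell\le Cnr^5=o(1).$$
With (3), we may assume that every wrongly answered query is good and has $h\le\delta_0$, so it is also close. For each such query in turn, rotate the branches of its tree at $j$ and $k$ so as to exchange $\alpha$ and $\alpha'$. This negates its $u_t$ and preserves the value of every other close query. Each point moves by at most $\delta_0\log n=o(w)$ in total, so the remaining queries keep their signs. ∎

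Dilating this configuration drives the empirical logistic risk to zero. The risk then has no minimizer over positive semidefinite matrices, with or without a rank-$d$ constraint. By convexity, every solution of the program in [1] saturates one of its norm constraints.

## 3 Scale Estimation

**Theorem 3.** *Fix $\eta>0$. Suppose that $m\ge n^{1+\eta}$ and that one of the following holds:*

1. *$m\ge\sqrt{\gamma n^3}\log n$;*
2. *$d=3$, $b<5/3$ and $m\ge\max\{\gamma n^{2/3},n\sqrt\gamma\}\log^Cn$;*
3. *$b<3/2$ and $m\ge\gamma n^{3/4}\log^Cn$.*

*Then there is an estimator with $\max_{ij}|\widehat D_{ij}-D^\star_{ij}|/\gamma\to0$ in probability, uniformly over $\gamma\in[n^b,2n^b]$.*

For $d\ge4$ and $1/4<b<3/2$, the third case overlaps Theorem 2 in a polynomial range of $m$.

We first estimate the shape. Let $\operatorname{dist}(x',x)=\min_O\max_i|Ox_i'-x_i|$, where $O$ ranges over orthogonal matrices. Let $\tilde y$ be obtained by reversing each answer independently with probability $1/4$, which an estimator can do for itself.

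**Lemma 4.** *Suppose that $\delta=n^{-a+o(1)}$ for a fixed $0<a<4/3$, and that $\sigma\le\delta/\log n$. From $(\mathcal S,\tilde y)$, without knowing $\sigma$, one can find $\hat x$ on the sphere such that $\operatorname{dist}(\hat x,x)\le L\delta$ with overwhelming probability. The exponent in $L$ depends only on $a$ and $d$.*

We output $\widehat D_{ij}=|\hat x_i-\hat x_j|^2/(2\hat\sigma)$. To prove Theorem 3, it remains in each case to find $\hat\sigma$ with $\hat\sigma/\sigma\to1$.

The first two cases use a variance bound. Let $F_t$ be a rotation-invariant function of the three points of $t$, with $0\le F_t\le Ce^{-|u_t|/\sigma}$. By invariance, triplets sharing at most one item give independent values. So (2) yields
$$\operatorname{Var}\sum_tF_t\le C\Big(\mathbb E\sum_tF_t+n^4\sigma^2\log n\Big).\tag4$$

### 3.1 Repeated Triplets

Take $p\le1$ with $p^2N\sigma\to\infty$, and let $\pi_2=\mathbb P(\mathrm{Poisson}(p)\ge2)\asymp p^2$. Two answers to $t$ differ with probability $F_t=2f'(u_t/\sigma)$, where $f(s)=1/(1+e^{-s})$. The density of $u_t$ is continuous and equals $\int\rho^2$ at zero. By (4) and conditional independence given $x$, the number of triplets whose first two answers differ is $(2+o(1))\pi_2N\sigma\int\rho^2$ in probability. This proves the first case.

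### 3.2 Small Triangles

Let $d=3$, so inner products are uniform on $[-1,1]$. Put $\sigma_0=n^{-b}$ and $\varrho=\max\{n^{-1/3},\sqrt{\sigma_0}\}\log n$. By Lemma 4, half of the data give $\hat x$ with accuracy $\theta=\sigma_0/(\varrho\log n)$. In the other half, count the queries with
$$|\hat x_i-\hat x_j|\le\varrho,\qquad|u_t(\hat x)|\le\sigma_0,\qquad y_t\ne\operatorname{sign}u_t(\hat x).$$

Since $2u_t=|x_i-x_k|^2-|x_i-x_j|^2$, on triangles of diameter $O(\varrho)$ we have $|u_t(\hat x)-u_t|\le C\varrho\theta=o(\sigma_0)$. The set defined by the first two conditions therefore lies between the corresponding sets for $x$ with $\varrho,\sigma_0$ multiplied by $1\pm o(1)$. On this set, the third condition has probability $f(-|u_t|/\sigma)+o(1)$.

Apply (4), using $\sigma_0=o(\varrho^2)$, $N\varrho^2\sigma_0\to\infty$ and $n^2\varrho^4\gg\log n$. The count is conditionally Poisson, with mean
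$$(1+o(1))\,pN\,\frac{\varrho^2\sigma_0}4\int_0^1\frac{ds}{1+e^{s\sigma_0/\sigma}}$$
in probability. This tends to infinity, and the integral is continuous and strictly increasing in $\sigma/\sigma_0\in[1/4,1/2]$. Inverting it proves the second case.

### 3.3 Entropy of the Answers

By Theorem 2, the third case cannot rely on contradictions among the answers. We use their entropy instead. Let $P_s(\tilde y\mid\mathcal S)$ be the law of $\tilde y$ at noise level $s$, with $x$ integrated out. Let $Q(\tilde y\mid y)$ be the law of our own reversals. The information density [13]
$$Z_s=\log\frac{Q(\tilde y\mid y)}{P_s(\tilde y\mid\mathcal S)}$$
is observable, and $I(s)=\mathbb E_sZ_s$ is a known function. In the next two lemmas, assume the hypotheses of Lemma 4 and $n^{-1/2}\le\sigma/\delta\le n^{-c}$.

**Lemma 5.** $\operatorname{Var}_\sigma Z_\sigma\le Ln$.

**Lemma 6.** $I'(\sigma)\ge n\sigma/(L\delta^2)$.

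If $b>1/4$, take $\delta=n^{1/4-b}/\log^{C}n$. Otherwise take $\delta=n^{-\min\{\eta,b\}/2}$. Let $\Delta=L\sqrt n$ be large enough that $|Z_\sigma-I(\sigma)|\le\Delta$ with probability $1-o(1)$. Define
$$\hat\sigma=\min\{s\in[n^{-b}/4,\,n^{-b}/2]:\ Z_s\le I(s)+\Delta\}.$$
Then $\hat\sigma$ exists and is at most $\sigma$ with probability $1-o(1)$.

Each ratio $P_s/P_\sigma$ has mean one, and $|\partial_s\log P_s|\le C|\mathcal S|/s$. Markov's inequality on a grid of $n^3$ values shows that, with probability $1-o(1)$, $Z_s\ge Z_\sigma-5\log n$ for every $s$. Hence $I(\sigma)-I(\hat\sigma)\le3\Delta$, and Lemma 6 gives
$$\Big|\frac{\hat\sigma}\sigma-1\Big|\le\frac{L\delta^2}{\sigma^2\sqrt n}\to0 .$$
This completes the proof of Theorem 3. ∎

## 4 Future Work

For $d=3$ and $1/4<b<2/3$, our bounds are $(\gamma n)^{4/5}$ and $\min\{\gamma n^{3/4},n\sqrt\gamma\}$. We expect the lower bound to be the truth but have not proved it. We have not treated the circle, $d=2$.

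The lower bounds apply to any class of configurations containing these spheres. The upper bounds use the law of the points and are not computationally efficient. It would be interesting to attain them in polynomial time, or for an unknown smooth density.

## References

[1] L. Jain, K. Jamieson, R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. arXiv:1606.07081, 2016.

[2] L. Jain, B. Mason, R. Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.

[3] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. COLT, 2014.

[4] E. Arias-Castro. Some theory for ordinal embedding. arXiv:1501.02861, 2015.

[5] J. Ellenberg, L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.

[6] E. Coda, E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852, 2026.

[7] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

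[8] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Ann. Statist., 2020.

[9] F. Kuchelmeister, S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. Preprint, 2023.

[10] D. Hsu, A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191, 2023.

[11] J. Chen, A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.

[12] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., 2020.

[13] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[14] C. Méasson, A. Montanari, T. Richardson, R. Urbanke. The generalized area theorem and some of its consequences. IEEE Trans. Inf. Theory, 2009.

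[15] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[16] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[17] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[18] R. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

## 5 Supplementary Materials

### 5.1 Proof of Lemma 1

Condition on the three points of $t$. A tree grown from $t$ by $q$ edges has at most $C^q$ shapes and $n^{2q}$ labelings. Integrate out the edges in reverse order using (2). The expected number of such trees made of close queries is at most $(Cpn^2w)^q=(C/\log n)^q$. So a tree that is not small occurs with negligible probability.

Otherwise, if $t$ is bad, some tree grown from $t$ meets a further close query in at least two vertices. Queries with all three vertices in the tree multiply the expected count by at most $C(q+1)^3p$. Queries with vertices $l,l'$ in the tree and one new vertex multiply it by at most $CnpwR_{ll'}\le CR_{ll'}/n$.

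If $l,l'$ are not both in $t$, the factor $R_{ll'}$ costs at most $C\log n$. To see this, say $l'$ was added no earlier than $l$, by an edge with old vertex $o$. If $l$ is not the other new vertex of that edge, integrating its two new vertices gives at most $Cw\,\mathbb E_{x_{l'}}[R_{ol'}R_{ll'}]\le Cw\log n$. If it is, rotation invariance lets us average over $x_o$ first, giving $Cw\,\mathbb ER_{ll'}^2\le Cw\log n$.

Summing over $q$ and $l,l'$ gives
$$\mathbb P(t\text{ bad}\mid x_i,x_j,x_k)\le L\big(p+(R_{ij}+R_{ik}+R_{jk})/n\big).$$
Multiply by $e^{-|u_t|/\tau}$ and apply (2). ∎

### 5.2 An Equidistribution Lemma

Lemmas 4 and 6 need the fact that errors in the positions cannot be correlated with the fine value of $u_t$. Let $\omega$ be the uniform density on $[-n^{-1/4},n^{-1/4}]$. Averages over $t$ run over ordered triples of distinct items.

**Lemma 7.** *Fix $0<\eta\le1/4$ and let $n^{-4/3+\eta}\le\theta\le n^{-\eta}$. Let $\Psi:\mathbb R\times[-4\theta,4\theta]^q\to[-1,1]$ be $(B/\theta)$-Lipschitz in the maximum norm, with $B\ge1$, and suppose $\Psi(s,\cdot)=0$ for $|s|\ge5\theta$. For configurations $x^1,\dots,x^q$ on the sphere with all $|x_i^l-x_i|\le\theta$, put $v_t=(u_t(x^l)-u_t(x))_{l\le q}$. Then*
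$$\mathbb E\sup_{x^1,\dots,x^q}\Big|\operatorname{avg}_t\Big(\Psi(u_t,v_t)-\omega(u_t)\int\Psi(s,v_t)\,ds\Big)\Big|\le CB\theta\,n^{-c/q}.$$

*Proof.* Let $I\subset[-5\theta,5\theta]$ be an interval of length at least $n^{-4/3+\eta/2}$, and put $\chi=\mathbf 1_I/|I|-\omega$. We first prove
$$\mathbb E\max_{f_1,f_2,f_3\in\{0,1\}^n}\big|\operatorname{avg}_tf_1(i)f_2(j)f_3(k)\chi(u_t)\big|\le n^{-c_1}.\tag5$$
We use the Cauchy–Schwarz step familiar from refutation of random constraints; see [15].

Randomly split the items into two sets. At the cost of a factor 8, we may restrict $i$ to the first set and $j,k$ to the second. Let $\mathbb E'$ denote expectation given the points of the second set. The matrices $T_i=(\chi(u_{ijk})\mathbf 1_{j\ne k})_{jk}$ are then independent and identically distributed. By Bernstein's inequality, their absolute row and column sums are at most $K=n^{4/3-\eta/3}$ with overwhelming probability. Let $\bar T_i$ equal $T_i$ when its sums obey this bound, and zero otherwise. Then
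$$\Big(n^{-3}\sum_if_1(i)f_2^T\bar T_if_3\Big)^2\le n^{-4}\sum_{j,k,j',k'}\big|\mathbb E'[T_{jk}T_{j'k'}]\big|+n^{-3}\Big\|\sum_i(X_i-\mathbb E'X_i)\Big\|,\tag6$$
where $X_i=\bar T_i\otimes\bar T_i$.

Matrix Bernstein [16, Theorem 6.1.1] bounds the conditional mean of the last norm by $C(\sqrt{\nu\log n}+K^2\log n)$. Here $\nu$ is the larger of $\|\sum\mathbb E'X_iX_i^T\|$ and $\|\sum\mathbb E'X_i^TX_i\|$. Cauchy–Schwarz gives
$$\bar T\bar T^T\preceq K\operatorname{diag}\Big(\sum_k|\bar T_{jk}|\Big)\preceq K^2\mathbf I,$$
and likewise for $\bar T^T\bar T$. Since $\mathbb E'|T_{jk}|\le CR_{jk}$, we get $\nu\le CnK^3\max_j\sum_kR_{jk}$. By (2), each sum $\sum_kR_{jk}$ has mean $O(n)$ and variance $O(n\log n)$, so their maximum has mean at most $Ln$. The second term of (6) thus has mean at most $Ln^{-3}(nK^{3/2}+K^2)\le n^{-c}$.

In the first term, coinciding pairs contribute at most $Cn^{-2}\|\chi\|_\infty$ in expectation, and pairs with one common item contribute at most $C/n$. For disjoint pairs put $g=x_j-x_k$ and $g'=x_{j'}-x_{k'}$. The support of $\chi$ lies in $[-\varepsilon^{10},\varepsilon^{10}]$, where $\varepsilon=(5n^{-\eta})^{1/10}$. There are three cases.

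- Suppose $|g|$, $|g'|$ and $\sin\angle(g,g')$ are all at least $\varepsilon$. The Gram matrix $A$ of $g,g'$ has determinant at least $\varepsilon^6$. The density of $(x_i\cdot g,x_i\cdot g')$ is $c(\det A)^{-1/2}(1-s^TA^{-1}s)^{(d-4)/2}$, which is constant up to $O(\varepsilon)$ on the support. Since $\int\chi=0$ and $\int|\chi|\le2$, the contribution is $O(\varepsilon)$.
- Suppose $|g|<\varepsilon$. Integrating over $x_{k'}$ and then $x_i$ bounds the contribution by $C\mathbb E[|g|^{-1};|g|<\varepsilon]\le C\varepsilon$. The case $|g'|<\varepsilon$ is the same.
- Suppose only the sine is small. On the support, both vectors are within angle $\varepsilon$ of $x_i^\perp$. A uniform rotation of $(x_{j'},x_{k'})$ about $x_i$ preserves their law and $T_{j'k'}$. It makes the sine smaller than $\varepsilon$ with probability $O(\varepsilon)$, so the contribution is $O(\varepsilon)$.

This proves (5).

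Now put $\epsilon=n^{-c/q}$ with $c$ small. If $\epsilon>1/3$, the lemma follows from $\mathbb P(|u_t|\le5\theta)\le C\theta$ and $\mathbb E\omega(u_t)\le C$. Otherwise, color item $i$ by the grid cubes of side $\epsilon$ containing $x_i$ and each $(x_i^l-x_i)/\theta$. There are at most $\epsilon^{-4dq}$ colors, and the colors of $i,j,k$ determine $v_t$ to within $C\epsilon\theta$. Split $[-5\theta,5\theta]$ into $\lceil1/\epsilon\rceil$ equal intervals.

Replace $\Psi(s,v_t)$ by a function of the interval of $s$ and the three colors. This costs $CB\epsilon\theta$ in expectation. Applying (5) to each interval and color triple bounds the rest by $C\theta\epsilon^{-12dq}n^{-c_1}\le C\epsilon\theta$. ∎

### 5.3 Proof of Lemma 4

All candidate configurations lie on the sphere. An estimator has *weak accuracy* $\theta$ if $\min_O\operatorname{avg}_i|O\hat x_i-x_i|\le\theta$ with probability $1-o(1)$. It has *strong accuracy* $\theta$ if $\operatorname{dist}(\hat x,x)\le\theta$ with overwhelming probability. Note that $\Sigma=\operatorname{avg}_ix_ix_i^T=\mathbf I/d+O(n^{-1/5})$ with overwhelming probability.

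**Alignment.** Suppose the Gram matrices of $x'$ and $x$ differ entrywise by $O(\theta)$, with $\theta=o(1)$. Transform $x'$ orthogonally so that $A=\operatorname{avg}_jx_jx_j'^T$ is symmetric positive semidefinite. Then $Ax_i'=\Sigma x_i+O(\theta)$. Multiplying by $x_i^T$ and averaging gives $A^2=\Sigma^2+O(\theta)$, so $A=\Sigma+O(\theta)$. Hence $e_i=x_i'-x_i=O(\theta)$ for all $i$, and $M=\operatorname{avg}_jx_je_j^T=A-\Sigma$ is symmetric.

**Prediction.** Let $\operatorname{dis}(x')$ be the fraction of triplets on which $x'$ and $x$ disagree. As in [7], we count sign patterns. By Warren's theorem [17], $N$ quadratics in $nd$ variables have at most $(8eN/nd)^{nd}=e^{O(n\log n)}$ strict sign patterns. With probability $1-o(1)$, at most $N\delta$ triplets have $|u_t|\le\sigma$. By Chernoff's bound, a pattern with $q\ge2N\delta$ disagreements then fits $\tilde y$ at least as well as the truth with probability at most $e^{-cpq}$. So with probability $1-o(1)$, every tie-free $x'$ that fits at least as well as $x$ satisfies
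$$\operatorname{dis}(x')\le C\delta\log n.\tag7$$

**A first estimate.** Two items $i,i'$ order a random pair differently with probability $\angle(x_i,x_{i'})/\pi$. Consider the tie-free configurations in which, for all $i,i'$, the actual fraction of such pairs is within $n^{-1/3}$ of this value. By the bounded difference inequality, $x$ is one of them with overwhelming probability. Choose the one that fits best.

By (7), the difference $F$ of the two Gram matrices has $\operatorname{avg}|F_{ii'}|\le C(\delta\log n+n^{-1/3})$. It has bounded entries and rank at most $2d$. The Powers–Størmer inequality $\|\sqrt A-\sqrt{A'}\|_F^2\le\|A-A'\|_*$ [18] gives
$$\min_O\operatorname{avg}_i|Ox_i'-x_i|^2\le\|F\|_*/n\le\sqrt{2d}\,\|F\|_F/n\le n^{-c}.$$
So weak accuracy $n^{-c}$ is attainable.

**From weak to strong accuracy.** Split the items into $\lceil\log^2n\rceil$ nearly equal groups. A group together with one more item is an instance of the same problem, with $\delta$ larger by a factor $O(\log^4n)$. Suppose weak accuracy $\theta$ is attainable on such instances, and relabel the items at random before each run.

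Given $i,i'$ and a group containing neither, run the estimator once with $i$ added and once with $i'$ added. Call a run successful if some orthogonal matrix gives average error at most $\theta$ and error at most $20\theta$ at the added item. By exchangeability this has probability at least $0.9$. By rotation invariance, the same holds conditionally on the added point.

Align the two outputs by minimizing their average distance on the group. If both runs succeed, their frames $O,O'$ satisfy $\operatorname{avg}_l|(O-O')x_l|\le C\theta$. The second moment matrix of the group is at least $\mathbf I/2d$ with overwhelming probability, so $\|O-O'\|\le C\theta$. This estimates $x_i\cdot x_{i'}$ to within $C\theta$.

Given $x_i,x_{i'}$, the groups are independent, and in each both runs succeed with probability at least $0.8$. The median estimate is therefore within $C\theta$ with overwhelming probability. Choose a configuration whose Gram matrix is entrywise closest to these medians. By alignment, it has strong accuracy $C\theta$.

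**Refinement.** Suppose $\hat x$ has strong accuracy $\theta$, with $\delta\le\theta\le n^{-c}$. Let $x'$ fit best among tie-free configurations within $\theta$ of $\hat x$. We show that $x'$ has weak accuracy $C\theta_1$, where $\theta_1=\delta\log n+\theta n^{-c'}$.

Align $x'$ as above and put $F_{ij}=x_i'\cdot x_j'-x_i\cdot x_j$ and $v_t=F_{ij}-F_{ik}$. The configurations disagree on $t$ when $u_t$ lies between $0$ and $-v_t$. Bound the indicator of this interval from below by a $(B/\theta)$-Lipschitz trapezoid with integral at least $|v_t|-2\theta/B$. Apply Lemma 7 at radius $C\theta$, with $B$ a small power of $n$. Together with (7), it shows that with probability $1-o(1)$,
$$\operatorname{avg}_t\omega(u_t)|v_t|\le C\theta_1.\tag8$$

Let $\Pi_i$ project onto $x_i^\perp$, and put $\rho_{ij}=(\rho*\omega)(x_i\cdot x_j)$. For a small constant $\epsilon$, let $g_{ij}=\Pi_ix_j/\max\{\rho_{ij},\epsilon\}$. The vector $\Pi_ix_j$ is symmetric given $x_i$ and $x_i\cdot x_j$. Hoeffding's inequality therefore gives, uniformly,
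$$\operatorname{avg}_k\omega(u_{ijk})=\rho_{ij}+O(n^{-1/5}),\qquad\operatorname{avg}_j\omega(u_{ijk})g_{ij}=O(n^{-1/5}).$$
Consequently
$$\operatorname{avg}_{j,k}\omega(u_t)v_tg_{ij}=\operatorname{avg}_j\min\{1,\rho_{ij}/\epsilon\}F_{ij}\Pi_ix_j+O(\theta n^{-1/5}).$$

Since $\rho*\omega\ge c\rho$, each $i$ has $\rho_{ij}<\epsilon$ for at most a $C\epsilon$ fraction of $j$, with overwhelming probability. Also $|F_{ij}|\le|e_i|+|e_j|$. Dropping the minimum thus costs $C\epsilon\bar e$ on average over $i$, where $\bar e=\operatorname{avg}_i|e_i|$.

Next, $F_{ij}=e_i\cdot x_j+x_i\cdot e_j+O(\theta^2)$ and $\Pi_ie_i=e_i+O(\theta^2)$. By (8), the vectors $\beta_i=e_i/d+\Pi_iMx_i$ satisfy
$$\bar\beta:=\operatorname{avg}_i|\beta_i|\le C\theta_1/\epsilon+C\epsilon\bar e.$$
Because $M$ is symmetric,
$$\|M\|\bar\beta\ge\operatorname{avg}_i\beta_i\cdot Mx_i=\|M\|_F^2/d+\operatorname{avg}_i|\Pi_iMx_i|^2\ge\|M\|^2/d.$$
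So $\|M\|\le d\bar\beta$ and $\bar e\le(d+d^2)\bar\beta$. Taking $\epsilon$ small gives $\bar e\le C\theta_1$.

Starting from the first estimate, alternate the last two steps. Each round turns accuracy $\theta$ into $L(\delta+\theta n^{-c'})$, so a bounded number of rounds gives $L\delta$. ∎

### 5.4 Proof of Lemma 5

Let $\langle\cdot\rangle$ average over a draw $(x',\xi')$ from the posterior given $(\mathcal S,\tilde y)$. Such a draw has the same joint law with the data as the truth. Define
$$\mathcal G=\{\operatorname{dist}(x',x)\le\theta\text{ and all }|\sigma\xi'_t|\le\theta\}.$$
By Lemma 4 and Markov's inequality, there is $\theta=L\delta$ such that, with overwhelming probability,
$$\langle\mathbf 1_{\mathcal G}\rangle\ge1-n^{-10}\quad\text{and all }|\sigma\xi_t|\le\theta.\tag9$$
We choose $\theta$ so that the same holds for $n-1$ items.

The quantity $e^{-Z_\sigma}$ is the prior mean of $\prod_tQ(\tilde y_t\mid y_t')/Q(\tilde y_t\mid y_t)$, where $y'$ are the answers generated by $(x',\xi')$. For a set $A$ of queries, define $Z^A$ and $\langle\cdot\rangle_A$ by omitting their factors. Every factor lies in $[1/3,3]$. Under (9) and on $\mathcal G$, it equals one unless $|u_t|\le5\theta$. If $N_A$ counts such queries in $A$, then
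$$|Z_\sigma-Z^A|\le N_A\log3+|\log\langle\mathbf 1_{\mathcal G}\rangle|+|\log\langle\mathbf 1_{\mathcal G}\rangle_A|.$$

First let $A$ be the queries of one triplet. Then $\mathbb EN_A^2\le Cp\theta$. With overwhelming probability $|A|\le\log n$, so $1-\langle\mathbf 1_{\mathcal G}\rangle_A\le3^{|A|}n^{-10}\le n^{-8}$.

Next let $A$ be the queries containing item $j$. By (2), $\mathbb EN_A^2\le L$. Under $\langle\cdot\rangle_A$, the point $x_j'$ is uniform and independent of the others, which follow the posterior for $n-1$ items. Hence $\langle\mathbf 1_{\mathcal G}\rangle_A\ge c\theta^{d-1}$ with overwhelming probability.

The exceptional events contribute negligibly, because $|Z_\sigma|,|Z^A|\le|\mathcal S|\log3$. In the first case $Z^A$ does not depend on the count, noises or reversals of that triplet. In the second it does not depend on $x_j$. The Efron–Stein inequality gives
$$\operatorname{Var}Z_\sigma\le\sum_A\mathbb E(Z_\sigma-Z^A)^2\le CNp\theta+Ln\le Ln.\qquad∎$$

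### 5.5 Proof of Lemma 6

Put $\phi(s)=\tanh(s/2)$, $\kappa(s)=s\phi'(s)$ and $\Lambda(v)=\operatorname{artanh}(v/2)$. Up to an additive constant, $I(\sigma)$ is the entropy of $\tilde y$ given $\mathcal S$. We differentiate one query at a time, as for the generalized EXIT functions of [14].

Given the other answers, $\tilde y_t=1$ has probability $\frac12+\frac v4$, where $v$ is the conditional mean of $\phi(u_t/\sigma)$. The derivative of its entropy in $v$ is $-\Lambda(v)/2$. By the Mecke formula,
$$I'(\sigma)=\tfrac12pN\sigma\,\mathcal J,\qquad\mathcal J=\sigma^{-2}\mathbb E[\kappa(u_t/\sigma)\Lambda_t],\qquad\Lambda_t=\Lambda\big(\langle\phi(u_t(x')/\sigma)\rangle\big).$$
Since $pN\asymp n/\delta$, it suffices to prove $\mathcal J\ge c/\theta$, with $\theta$ as in (9). Set
$$\lambda=\theta/\delta_0,\qquad\epsilon=\lambda^{-4},\qquad\tau=\delta_0\lambda^{-10},\qquad\tau'=\delta_0\lambda^{-22}.$$
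Here $\lambda$ is a power of $\log n$. Fix a smooth, odd, nondecreasing $\psi$ with $\psi=1$ on $[1,\infty)$ and $\psi'\ge c$ on $[-\frac12,\frac12]$.

**Changing the scale.** Let $k$ be odd, with $|k(s)|\le Ce^{-|s|/2}$ and $\int sk(s)\,ds=1$. We claim that, for $\sigma\le\varsigma\le\tau$, the quantity $\varsigma^{-2}\mathbb E[k(u_t/\varsigma)\Lambda_t]$ does not depend on $k$ or $\varsigma$, up to an error $o(1/\theta)$.

Evaluate $\Lambda_t$ on the simplified answers, with the same reversals, which has negligible effect. By Lemma 1, inserting $\mathbf 1_{\mathcal F_t}$ costs at most $L(p+1/n)/\sigma\le Ln^{-1/6}/\delta$. Let
$$G(\alpha,\alpha')=\mathbb E[\mathbf 1_{\mathcal F_t}\Lambda_t\mid\alpha,\alpha'].$$
This is an average of $\mathbb E[\mathbf 1_{\mathcal F_t}\Lambda_t\mu]$ over $x_i,\zeta,\zeta'$. We have $|\Lambda_t|\le1$ and $\mathbb E[\mathbf 1_{\mathcal F_t}\mu]\le1$ pointwise. By Lemma 2, the derivatives of $G$ of order $l\le2$ are bounded by $\delta_0^{-l}$.

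Use the coordinates $u=u_t$ and $\bar s=(\cos\alpha+\cos\alpha')/2$. Their density $\rho(\bar s+u/2)\rho(\bar s-u/2)$ is bounded. By (1), $1-\bar s^2\le2\ell^2$, so
$$|G(\alpha,\alpha')-G(\alpha',\alpha)|\le\frac{C|u|}{\delta_0\sqrt{1-\bar s^2}}.$$
Since $k$ is odd, the region $|\bar s|>1-\epsilon$ contributes $O(\sqrt\epsilon/\delta_0)$.

Let $g(u)$ be the integral of $G$ times the density over $|\bar s|\le1-\epsilon$. It is bounded, and $|g''|\le C(\epsilon\delta_0)^{-2}$ on $|u|\le\epsilon$. The tail $|u|>\epsilon$ is negligible. By Taylor's theorem, this region contributes $g'(0)+O(\tau/(\epsilon\delta_0)^2)$. Both errors are $O(1/(\lambda\theta))$, which proves the claim.

Apply the claim to multiples of $\kappa$ and $-\psi''$, and put $c_0=\frac12\int s\kappa(s)\,ds>0$. Then replace $\phi(\cdot/\sigma)$ inside $\Lambda_t$ by $\psi(\cdot/\tau')$. This costs $O(\tau'/\tau^2)=o(1/\theta)$, because $\mathbb E|\phi(u_t/\sigma)-\psi(u_t/\tau')|\le C\tau'$. Conditioning on the data now gives
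$$\mathcal J=-c_0\tau^{-2}\,\mathbb E\operatorname{avg}_t\Big[\langle\psi''(u_t(x')/\tau)\rangle\,\Lambda\big(\langle\psi(u_t(x')/\tau')\rangle\big)\Big]+o(1/\theta).$$

**Averaging over the offset.** By (9), we may condition the posterior on $\mathcal G$ and align each draw with $x$, at a cost $o(1/\theta)$. Then $v_t=u_t(x')-u_t(x)$ lies in $[-4\theta,4\theta]$. With this conditioned posterior, define
$$V_t(s)=\langle\psi((s+v_t)/\tau)\rangle,\qquad W_t(s)=\langle\psi((s+v_t)/\tau')\rangle.$$
The main term of $\mathcal J$ is $-c_0\mathbb E\operatorname{avg}_tV_t''(u_t)\Lambda(W_t(u_t))$.

The Taylor coefficients $a_l$ of $\Lambda$ satisfy $|a_l|\le2^{-l}$. Truncate at degree $q=\lceil C\log\log n\rceil$. Then $\tau^2V_t''(s)\Lambda(W_t(s))$ becomes the average, over $q+1$ independent draws, of
$$\psi''\Big(\frac{s+v_t^0}\tau\Big)\sum_{l\le q}a_l\prod_{l'=1}^l\psi\Big(\frac{s+v_t^{l'}}{\tau'}\Big).$$
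This function is bounded, is $(L/\theta)$-Lipschitz, and vanishes for $|s|\ge5\theta$. Apply Lemma 7 and undo the truncation. The total error is at most $C\theta\tau^{-2}(2^{-q}+Ln^{-c/(q+1)})=o(1/\theta)$. Thus
$$\mathcal J=-c_0\,\mathbb E\operatorname{avg}_t\,\omega(u_t)\int V_t''\Lambda(W_t)\,ds+o(1/\theta).$$

**Positivity.** Integrate by parts. Since $\Lambda'\ge1/2$ and $V_t',W_t'\ge0$,
$$-\int V_t''\Lambda(W_t)\ge\frac12\int V_t'W_t'\ge\frac c\tau\big\langle\mathbf 1\{|v_t^1-v_t^2|\le\tau/4\}\big\rangle\ge\frac c\theta.$$
The last step holds because two independent draws from any law on an interval of length $8\theta$ are within $\tau/4$ with probability at least $c\tau/\theta$. Finally $\mathbb E\omega(u_t)\to\int\rho^2>0$, so $\mathcal J\ge c/\theta$. ∎
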